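# Offline-to-Online Conversion for Submodular Minimization with Arbitrary Combinatorial Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

We convert any value-oracle approximation algorithm for minimizing non-decreasing submodular costs over a family of subsets of $m$ elements into a full-information online algorithm. Nothing is assumed about the constraints or about how the offline algorithm works. For each integer $1\le L\le m$, an $\alpha$-approximation with running time $Q$ yields vanishing $3L\alpha^L$-regret. The amortized time per round, and the total regret for costs in $[0,1]$, are at most $\exp(m^{1/L}\,\mathrm{poly}(\alpha,L,\log m,\log Q))$.

In particular, a polynomial-time constant factor gives a constant online factor in time $2^{O(m^\delta)}$ for every $\delta>0$, and a factor $m^{o(1)}$ in quasi-polynomial time. Approximation schemes with running time $\exp(\mathrm{poly}(\log m,1/\varepsilon))$ exist online if and only if they exist offline. The general conversion is not polynomial. For shortest cycles, we obtain an online approximation scheme that is.

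## 1 Introduction

Many combinatorial problems change character when their sum of weights is replaced by a submodular cost [6, 11, 18]. An instance consists of a set $E$ of $m\ge2$ elements, a nonempty family $\mathcal C\subseteq 2^E$ of feasible sets, and a *cost function* $f$. By this we always mean a non-decreasing submodular function with $f(\emptyset)=0$. The offline problem is

$$\min\{f(S)\mid S\in\mathcal C\}. \tag{1}$$

In the online problem, we choose $S_t\in\mathcal C$ in round $t$, pay $f_t(S_t)$, and from then on may evaluate $f_t$. The sequence is fixed in advance, and a bound $M\ge f_t(E)$ is known. Since (1) can usually only be approximated, performance is measured by the $\gamma$-regret

$$R_\gamma(T)=\frac1T\Big(\sum_{t=1}^T f_t(S_t)-\gamma\min_{S\in\mathcal C}\sum_{t=1}^T f_t(S)\Big). \tag{2}$$

An online algorithm has *factor* $\gamma$ and *overhead* $\Lambda$ if, for every $T$, it satisfies $\mathbb E[R_\gamma(T)]\le\Lambda M/T$ and spends time at most $\Lambda T$ on the first $T$ rounds. We ask what factor and overhead follow from the mere existence of an offline approximation algorithm.

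**Existing approaches and difficulties.** For linear costs, Kakade, Kalai and Ligett [14] turn every $\alpha$-approximation into an algorithm with vanishing $\alpha$-regret; see [5, 8] for faster reductions. They leave nonlinear costs open. Jegelka and Bilmes [12] point out that expressing all submodular costs in this framework takes exponential dimension. They treat two kinds of offline algorithms instead: those that round a convex relaxation, and those that exactly minimize a surrogate cost (see also [13]).

Other conversions also depend on the type of algorithm. Follow-the-perturbed-leader accepts exact, fully polynomial or maximal-in-range algorithms [2, 9, 15], and there is a conversion for robust greedy algorithms [17]. For unstructured losses, even an exact optimization oracle does not give efficient learning [10].

Some offline algorithms fit none of these types. An example is the approximation scheme of Fomin et al. [4] for shortest cycles with submodular costs. We know of no earlier conversion that turns an arbitrary constant-factor algorithm for (1) into an online factor $m^{o(1)}$ in time $2^{O(m^\delta)}$, for a fixed $\delta<1$.

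**Strategies.** We use the *queries* of the offline algorithm, in addition to its output. The algorithm must succeed when any given feasible set $R$ is planted as a hidden cheap solution. This leads to a dichotomy: either some small feasible set is cheap for the past costs, or one of the queries overlaps $R$ densely.

In the first case we compete with the small set, which costs a factor of about $\alpha$ but can happen only a few times in succession. In the second case, we have learned a fact about $R$ that stays true whatever costs arrive later. Subgradient descent then selects a part of that query whose cost can be charged to $R$.

The planted function is the one used for lower bounds in [7, 18]; here it serves to extract information. The descent builds on the rounded subgradient method of [12], and on [11, 19].

Theorem 1 gives the following trade-offs for every family $\mathcal C$. Here $\delta>0$ is any fixed constant.

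| Offline algorithm | Online factor | Overhead |
|---|---|---|
| factor $\alpha$, time $Q$ | $3L\alpha^L$, for any integer $1\le L\le m$ | $\exp(m^{1/L}\mathrm{poly}(\alpha,L,\log m,\log Q))$ |
| constant factor, polynomial time | $O(1)$ | $2^{O(m^\delta)}$ |
| constant factor, polynomial time | $O(m^\delta)$ | $m^{O(\log m)}$ |
| constant factor, polynomial time | $m^{O(1/\log\log m)}$ | $\exp(O(\log^3m))$ |
| factor $1+\varepsilon$ for all $\varepsilon$, time $\exp(\mathrm{poly}(\log m,1/\varepsilon))$ | $1+\varepsilon$ | $\exp(\mathrm{poly}(\log m,1/\varepsilon))$ |

We do not obtain polynomial overhead in general. For shortest cycles, Theorem 2 gives factor $1+\varepsilon$ with overhead $m^{O(1/\varepsilon)}$.

### 1.1 Preliminaries

Write $f(X\mid H)=f(X\cup H)-f(H)$, and let $\chi_X$ be the characteristic vector of $X$. Nonnegative combinations of cost functions, contractions $f(\cdot\mid H)$ and truncations $\min\{f,c\}$ are cost functions. For every $W\subseteq E$, the greedy algorithm [3] finds a vector $y\ge0$ supported on $W$ with $y(W)=f(W)$ and $y(X)\le f(X)$ for all $X\subseteq W$.

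If $u,v$ are cost functions with values in $[0,1]$, then so is $1-(1-u)(1-v)$. Indeed, its marginal cost for $e\notin X$ is

$$(1-u(X))\,v(e\mid X)+(1-v(X\cup\{e\}))\,u(e\mid X),$$

and all four factors are nonnegative and non-increasing in $X$.

An *$\alpha$-approximation with time $Q$* is a possibly randomized algorithm $\mathcal A$ that accesses $f$ by value queries, stops within $Q$ steps, and returns a member of $\mathcal C$. For every cost function, its output costs at most $\alpha$ times the optimum with probability at least $2/3$. We count the output as one of its at most $Q$ queries. Evaluations and arithmetic operations take unit time.

A set $U$ is *sufficient* if it contains a member of $\mathcal C$. For such a set, running $\mathcal A$ on the cost $X\mapsto|X\setminus U|$ returns a feasible subset of $U$ with probability at least $2/3$.

## 2 Lists and multiplicative weights

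We first reduce the online problem to a game in which many solutions may be proposed at once. In each step $i=1,\dots,N$, a *list strategy* presents a nonempty list of feasible sets. It then receives a cost function $F_i\le1$ that equals $1$ on the entire list. The strategy has *ratio* $\kappa$ if

$$\sum_{i=1}^N F_i(R)\ge N/\kappa\qquad\text{for all }R\in\mathcal C. \tag{3}$$

A randomized strategy may violate (3) with probability at most $\eta$. The functions may depend on the lists presented so far.

**Lemma 1.** *Let $\eta\le1/2$. A list strategy with ratio $\kappa$, $N$ steps and lists of size at most $n$ yields an online algorithm with*

$$\mathbb E\sum_{t=1}^T f_t(S_t)\le\frac{1+3\eta}{1-\eta}\,\kappa\min_{R\in\mathcal C}\sum_{t=1}^T f_t(R)+\frac{5NM(1+\ln n)}{\eta^2}.$$

*Its amortized time per round is polynomial in $m$, $n$ and the total running time of the strategy.*

*Proof.* Put $\Gamma=M(1+\ln n)/\eta^2$. Each step of the strategy becomes a *stage* of consecutive rounds. During a stage, run multiplicative weights afresh on the current list. End the stage once every listed set has accumulated cost at least $\Gamma$, and return

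$$F=\min\Big\{1,\ \Gamma^{-1}\sum_{t\in\text{stage}}f_t\Big\}$$

to the strategy. After $N$ stages, which form an *epoch*, restart the strategy.

The expected cost of multiplicative weights is at most $1+\eta$ times that of the best listed set, plus $M\ln n/\eta$ [1, Thm. 2.1]. The best set costs at most $\Gamma+M$ in a stage. So every stage, finished or not, costs at most $(1+3\eta)\Gamma$ in expectation.

Let $J$ be the number of epochs started. In expectation, at least $(1-\eta)\mathbb EJ-1$ epochs are finished and satisfy (3). Every $R$ pays at least $N\Gamma/\kappa$ in each of them. Therefore

$$N\Gamma\,\mathbb EJ\le\frac{\kappa\sum_t f_t(R)+N\Gamma}{1-\eta}.$$

Multiplying by $1+3\eta$ gives the bound. Evaluating a stage function takes one evaluation per round of that stage, which gives the running time. ∎

## 3 Planted solutions and dense pieces

Fix an $\alpha$-approximation $\mathcal A$ with time $Q$, and numbers $a,b>1$ with

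$$(1-1/a)(1-1/b)>1-1/\alpha. \tag{4}$$

This holds, for example, if $1/a+1/b\le1/\alpha$. A *piece* is a pair $(Z,z)$ with $Z\subseteq E$, $z>0$ and $|Z|\le bz$. It represents the guess that $Z$ contains at least $z$ elements of the comparator.

**Finding pieces.** Given a cost function $g$, a set $H$, and numbers $\tau,s>0$, define

$$u(X)=\min\Big\{1,\frac{g(X)}{a\tau}\Big\},\qquad v(X)=\min\Big\{1,\frac{|X\setminus H|}{s}\Big\},\qquad \varphi=1-(1-u)(1-v).$$

The procedure $\mathrm{Detect}(g,H,\tau,s)$ runs $\mathcal A$ on $\varphi$ independently $r$ times. For each queried set $X$, it returns the piece

$$Z=X\setminus H,\qquad z=\max\{|Z|,s\}/b.$$

**Lemma 2.** *Suppose no $S\in\mathcal C$ satisfies both $g(S)<a\tau$ and $|S\setminus H|<s$. With probability at least $1-2^m3^{-r}$, every $R\in\mathcal C$ with $g(R)\le\tau$ has $|Z\cap R|\ge z$ for some returned piece $(Z,z)$.*

*Proof.* By assumption, $\varphi(S)=1$ for all $S\in\mathcal C$. Fix $R$ and, writing $Z=X\setminus H$, define

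$$v_R(X)=\min\Big\{1,\frac{|Z\setminus R|+\min\{|Z\cap R|,\,s/b\}}{s}\Big\},\qquad \varphi_R=1-(1-u)(1-v_R).$$

Then $\varphi_R$ is a cost function, and (4) gives

$$\varphi_R(R)\le1-(1-1/a)(1-1/b)<1/\alpha.$$

With probability at least $2/3$, the output of $\mathcal A$ on $\varphi_R$ therefore has $\varphi_R$-value less than $1$. In this event, run $\mathcal A$ on $\varphi$ with the same random choices. The two runs agree until they query a set $X$ with $\varphi_R(X)\ne\varphi(X)$. They must query such a set, because the output counts as a query.

For this set, $v_R(X)<v(X)$. This forces $|Z\cap R|>s/b$ and $|Z\setminus R|+s/b<s$. Hence $|Z\setminus R|<(b-1)|Z\cap R|$, so $|Z\cap R|$ exceeds both $s/b$ and $|Z|/b$.

All $r$ runs fail for $R$ with probability at most $3^{-r}$. A union bound over $R$ finishes the proof. ∎

**Using pieces.** The part of $Z$ outside the comparator may become expensive in the future, so we cannot simply buy $Z$. Let $0<\eta\le1/20$, put $\theta=(1-2\eta)/b$, and let $B$ bound the number of updates. The *descent* of a piece $(Z,z)$ relative to $H$ works in

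$$P=\Big\{x\in[0,1]^{Z\setminus H}\ \Big|\ \sum_e x_e\ge(1-\eta)z\Big\},$$

provided $P$ is nonempty. It starts at any $x_1\in P$. Its $j$-th proposal is the threshold set $W_j=\{e\mid x_j(e)\ge\theta\}$. On receiving a cost function $g_j\le1$, it computes the greedy vector $y_j$ of $g_j$ on $W_j$ and sets

$$x_{j+1}=\Pi_P\big(x_j-\sqrt{m/B}\;y_j\big),$$

where $\Pi_P$ is Euclidean projection. Restricting $y_j$ to $W_j$ will allow the charges of nested descents to telescope.

**Lemma 3.** *Every proposal satisfies $|W_j|\ge\eta z$. If $|(R\cap Z)\setminus H|\ge(1-\eta)z$ and $\kappa\ge1/\theta$, then over at most $B$ updates,*

$$\sum_j\big(g_j(W_j)+\kappa\,g_j(R\mid W_j)\big)\le\kappa\sum_j g_j(R)+\frac{\sqrt{mB}}{\theta}.$$

*Proof.* The first statement follows from

$$(1-\eta)z\le\sum_e x_j(e)\le|W_j|+\theta|Z|\le|W_j|+(1-2\eta)z.$$

For the second, the restriction of $\chi_R$ to $Z\setminus H$ lies in $P$. The squared diameter of $P$ is at most $m$, and $\|y_j\|_2\le\|y_j\|_1\le1$. The standard bound for projected gradient descent [19] with step size $\rho=\sqrt{m/B}$ gives

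$$\sum_j y_j\cdot(x_j-\chi_R)\le\frac m{2\rho}+\frac{\rho B}2=\sqrt{mB}.$$

We have $y_j\cdot x_j\ge\theta g_j(W_j)$. By submodularity,

$$y_j\cdot\chi_R\le g_j(R\cap W_j)\le g_j(R)-g_j(R\mid W_j).$$

Thus $\sum_jg_j(W_j)\le\theta^{-1}\sum_j\big(g_j(R)-g_j(R\mid W_j)\big)+\sqrt{mB}/\theta$. The differences are nonnegative, so their coefficient may be raised to $\kappa$. ∎

## 4 Nested subgradient descent

Fix integers $2\le K\le m+1$ and $1\le L\le m$ with $K^L>m$. Algorithm 1 combines the two operations recursively. A call of depth $d$ lasts $B^d$ steps, divided into $B$ blocks. Its *base* $H$ is a set that it has already decided to buy.

> **Algorithm 1: $\mathrm{List}(H,\pi,d)$**
>
> **Input:** base $H$, a piece $\pi$ or none, depth $d$.
>
> If $d=0$, output $\{H,E\}$ for one step and stop. Otherwise, create a pool containing $\pi$, if there is one.
>
> **for** $j=1$ to $B$ **do**
> 1. Start $\mathrm{List}(H,\text{none},d-1)$. For every $\pi'$ in the pool, with current proposal $W$, also start $\mathrm{List}(H\cup W,\pi',d-1)$.
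> 2. For $B^{d-1}$ steps, output the union of these children's lists and pass each $F_i$ to them.
> 3. Let $g_j$ be the average of $F_i(\cdot\mid H)$ over these steps. Update all descents in the pool with $g_j$.
> 4. For all $s\in\{1,K,\dots,K^{L-1}\}$ and $\tau\in\{1/B,2/B,\dots,1\}$, add the pieces of $\mathrm{Detect}(g_j,H,\tau,s)$ to the pool.

Each piece enters the pool with a fresh descent relative to $H$, and is discarded if its polytope is empty. Every list of a call contains $H$ and $E$, and consists of supersets of $H$. At the top level, we run $\mathcal A$ on $|\cdot\setminus U|$ $r$ times for each listed set $U$, and present all the outputs. These form the list of feasible sets required in Section 2.

**Theorem 1.** *Let $\mathcal A$ be an $\alpha$-approximation with time $Q$ for all cost functions over $\mathcal C$. Let $a,b>1$ satisfy (4), let $K,L$ be as above, and put $\gamma=a^{L-1}b$. For every $0<\varepsilon\le1$, there is an online algorithm with factor $(1+\varepsilon)\gamma$ and overhead*

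$$\Lambda=(mQ\gamma/\varepsilon)^{O(KLb^2/\varepsilon^2)}.$$

*It accesses $\mathcal C$ only by running $\mathcal A$.*

The rows of the table in Section 1 follow from these choices.

* For the first row, take $K=\lfloor m^{1/L}\rfloor+1$, $a=(1+1/L)\alpha$, $b=(L+1)\alpha$ and $\varepsilon=1/10$. Then $\gamma\le eL\alpha^L$. Any fixed $L>1/\delta$ gives the second row.
* For the next two rows, take $a=b=2\alpha$ and $L=\lfloor\log_Km\rfloor+1$. Use $K=\lceil(2\alpha)^{1/\delta}\rceil$ or $K=\lceil\log_2m\rceil+1$, respectively.
* For the last row, take $K=2$, $L=\lfloor\log_2m\rfloor+1$, $a=b=1+\varepsilon/L$ and $\alpha=1+(\varepsilon/(3L))^2$. Then (4) holds and $\gamma\le e^\varepsilon$. Rescale $\varepsilon$.

Consequently, several degrees of approximability coincide offline and online. Below, *resources* means running time offline and overhead online.

**Corollary 1.** *For any class of constraint families, each of the following holds online if and only if it holds offline in the value-oracle model.*

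1. *For every $\delta>0$, some constant factor is achievable with resources $2^{O(m^\delta)}$.*
2. *A factor $m^{o(1)}$ is achievable with resources $2^{m^{o(1)}}$.*
3. *Every factor $1+\varepsilon$ is achievable with resources $\exp(\mathrm{poly}(\log m,1/\varepsilon))$.*

*Proof.* To pass from offline to online, use the first row of the table. For statement 1, take $\log Q=O(m^{\delta/3})$ and $L=\lceil4/\delta\rceil$. For statement 2, take $L=\lceil\sqrt{\log m/\log(2\alpha)}\rceil$. Statement 3 is the last row.

The converse is the usual online-to-offline argument. Suppose we have factor $\gamma\ge1$ and overhead $\Lambda$, and let $\varepsilon\le1/2$. Given a nonzero $f$ with optimum $v$, try each $e$ with $f(\{e\})>0$. Run $\lceil5\gamma m\Lambda/\varepsilon\rceil$ rounds on $\min\{f,M\}$, where $M=5\gamma mf(\{e\})$. The expected average cost is at most $\gamma v+\varepsilon f(\{e\})$.

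If $v>0$, the most expensive element of an optimal set has $f(\{e\})\le v\le mf(\{e\})$. By Markov's inequality, with probability at least $\varepsilon/2$ some played set has truncated cost at most $(1+\varepsilon)(\gamma+\varepsilon)v<M$. This is then its true cost. If $v=0$, the run for the smallest positive $f(\{e\})$ finds a set of cost zero with probability at least $1/2$. Repeat $O(1/\varepsilon)$ times and return the cheapest set seen. ∎

*Proof (Thm. 1).* Set

$$\eta=\varepsilon/20,\qquad p=\lceil b/\eta\rceil,\qquad q=\lceil Kb/\eta\rceil,\qquad D=Lq(p+1),$$

$$\kappa_\ell=a^{\ell-1}/\theta,\qquad \xi=\eta/D,\qquad B=m\lceil4D\kappa_L/\eta\rceil^2 .$$

Since $\kappa_L\ge1/\theta\ge1$, these choices ensure

$$\frac{1+\kappa_L}{B}+\frac{\sqrt{m/B}}{\theta}\le\xi. \tag{5}$$

The strategy is $\mathrm{List}(\emptyset,\text{none},D)$, with $N=B^D$ steps.

**Size and randomness.** A pool holds at most $1+B^2LrQ$ pieces. So a call has at most $\Delta=B(2+B^2LrQ)$ children, and there are at most $2\Delta^D$ calls.

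By a union bound, some $r=O(m+D\log(BQ))$ makes the following event hold with probability at least $1-\eta$. Every invocation of Detect that meets the hypothesis of Lemma 2 also meets its conclusion, and every sufficient listed set yields a feasible subset. The bound holds for adaptively chosen $F_i$, because each invocation uses fresh randomness. We assume this event from now on.

Both $B$ and $\Delta$ are $(mQ\gamma/\varepsilon)^{O(1)}$, and $D=O(KLb^2/\varepsilon^2)$. Hence the number of steps, the list sizes and the running time have the form claimed for $\Lambda$.

**A measure of progress.** For an integer $0\le x<K^L$, let its *level* $\ell$ be the least integer $\ell\ge0$ with $x<K^\ell$. Put $\Phi(0)=0$ and, for $x>0$,

$$\Phi(x)=(\ell-1)q+\Big\lceil\frac{bx}{\eta K^{\ell-1}}\Big\rceil .$$

The last term lies in $[1,q]$. Thus $\Phi\le Lq$, and for $x>0$ of level $\ell$,

$$\Phi(x')\le\Phi(x)-1\quad\text{if}\quad x'<K^{\ell-1}\ \text{ or }\ x'\le x-\eta K^{\ell-1}/b. \tag{6}$$

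Consider a call with base $H$. Its loss in step $i$ is the minimum of $F_i(U\mid H)$ over the sufficient sets $U$ in its list. This is at most $1$. The *loss of the call* is the average over its steps, and its *average function* is the average of $F_i(\cdot\mid H)$.

**Claim.** *Let $R\in\mathcal C$ and $H\subseteq E$, let $\ell$ be the level of $|R\setminus H|$, and suppose $\Phi(|R\setminus H|)\le n$. Every call with base $H$, depth $d\ge n(p+1)$ and average function $g$ has loss at most*

$$\kappa_\ell\,g(R)+d\xi. \tag{7}$$

We use induction on $n$, for all $R$ and $H$ at once. If $R\subseteq H$, then $H$ is sufficient and the loss is zero. This covers $n=0$.

Now fix $R$ and $H$ with $\ell\ge1$, and put $s=K^{\ell-1}$. Call a piece $(Z,z)$ *useful* if

$$Z\cap H=\emptyset,\qquad z\ge s/b,\qquad |Z\cap R|\ge z.$$

*Step 1: calls that are given a useful piece.* Let $\pi=(Z,z)$ be useful. We show by induction on $h\ge0$ that $\mathrm{List}(H',\pi,d)$ satisfies (7), with its own average function, whenever

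$$H'\supseteq H,\qquad |Z\setminus H'|\le h\eta z,\qquad d\ge(n-1)(p+1)+h. \tag{8}$$

Suppose first that $|(R\cap Z)\setminus H'|<(1-\eta)z$, as is always the case for $h=0$. Then $H'$ contains more than $\eta z\ge\eta s/b$ elements of $R\setminus H$. By (6), $\Phi(|R\setminus H'|)\le n-1$. The Claim for $n-1$ gives (7), because the level has not increased.

Otherwise, $\pi$ is in the pool from the first block on, and Lemma 3 applies to its descent. Since $W_j\subseteq Z\setminus H'$ has at least $\eta z$ elements, the child with base $H'\cup W_j$ satisfies (8) for $h-1$. Its average function is $g_j(\cdot\mid W_j)$. Each set $U$ that it lists satisfies

$$F_i(U\mid H')=F_i(W_j\mid H')+F_i(U\mid H'\cup W_j).$$

The parent's average loss in block $j$ is therefore at most

$$g_j(W_j)+\kappa_\ell\,g_j(R\mid W_j)+(d-1)\xi. \tag{9}$$

Average over the $B$ blocks and apply Lemma 3 with $\kappa=\kappa_\ell\ge1/\theta$. Together with (5), this gives (7).

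*Step 2: an arbitrary call with base $H$.* Let $\tau_j$ be the least point of the grid $\{1/B,\dots,1\}$ with $\tau_j\ge g_j(R)$. Call block $j$ *easy* if some $S\in\mathcal C$ has

$$g_j(S)<a\tau_j\quad\text{and}\quad|S\setminus H|<s.$$

For such an $S$, the level of $|S\setminus H|$ is at most $\ell-1$, and $\Phi(|S\setminus H|)\le n-1$ by (6). Apply the Claim for $n-1$ to $S$ and the child $\mathrm{List}(H,\text{none},d-1)$. The average loss in an easy block is then at most

$$\kappa_{\ell-1}a\tau_j+(d-1)\xi\le\kappa_\ell\,g_j(R)+\kappa_L/B+(d-1)\xi. \tag{10}$$

If all blocks are easy, (7) follows. Otherwise let $j^*$ be the first block that is not. Its average loss is at most $1$. At its end, $\mathrm{Detect}(g_{j^*},H,\tau_{j^*},s)$ adds a useful piece $(Z,z)$ to the pool, by Lemma 2.

In every later block, the child of this piece satisfies (8) with $h=p$. Indeed, $|Z|\le bz\le p\eta z$ and $d-1\ge(n-1)(p+1)+p$. By Step 1, (9) holds in all these blocks, and Lemma 3 bounds their sum. Adding (10) for the blocks before $j^*$, the loss of the call is at most

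$$\kappa_\ell\,g(R)+(d-1)\xi+\frac{1+\kappa_L}{B}+\frac{\sqrt{m/B}}{\theta}.$$

By (5), this proves the Claim.

**The regret bound.** Apply the Claim to the top call, with $n=Lq$. Each sufficient listed set contains a presented feasible set, on which $F_i=1$. The loss of the top call is therefore $1$, and every $R\in\mathcal C$ satisfies

$$1\le\frac{\kappa_L}{N}\sum_{i=1}^NF_i(R)+\eta .$$

So the strategy has ratio $\kappa_L/(1-\eta)$. Lemma 1 gives the factor

$$\frac{1+3\eta}{(1-\eta)^2(1-2\eta)}\,a^{L-1}b\le(1+\varepsilon)\gamma$$

and the stated overhead. ∎

## 5 Short lists for shortest cycles

Algorithm 1 keeps every guess. If the constraints limit the number of cheap partial solutions, it suffices to refine the guesses that carry much weight, in the spirit of zooming algorithms [16].

Let $\mathcal C$ be the cycles of an undirected graph with edge set $E$, without loops and with at least one cycle. Fomin et al. [4] give an offline polynomial-time approximation scheme and show that no fully polynomial one exists in the value-oracle model. Thus the fully polynomial route of [15] is unavailable. Our counting argument below adapts their idea that many cheap paths force a cheap cycle.

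Consider the tree whose root is the empty path and whose other nodes are the oriented paths that extend to a cycle, together with the completed cycles. A child adds one edge at the end of a path. The tree has depth at most $m$ and at most $2m$ children per node. Every cycle occurs as a leaf, and children can be computed by connectivity tests.

> **Algorithm 2: Refine the heavy paths**
>
> **Input:** $\eta>0$. Put $k=\lceil1/\eta\rceil$, $w=2km^{2k}$ and $N=\lceil m\ln(2m)/\eta^2\rceil$. The frontier is the root, with weight $1$.
>
> **for** $i=1$ to $N$ **do**
> 1. While a frontier node that is not a cycle has more than an $\eta/w$ fraction of the total weight, replace it by its children and split its weight equally.
> 2. List one fixed cycle and all frontier cycles. For every two distinct generated paths with the same start and the same end, also list one cycle in their union.
> 3. Receive $F_i$, and multiply the weight of each frontier node $P$ by $1-\eta F_i(P)$.

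**Theorem 2.** *For every $0<\varepsilon\le1$, the shortest cycle problem with non-decreasing submodular edge costs has an online algorithm with factor $1+\varepsilon$ and overhead $m^{O(1/\varepsilon)}$.*

*Proof.* Take $\eta=\varepsilon/20$. Splitting preserves the total weight, so each step splits at most $w/\eta$ nodes of each depth. The running time and list sizes are thus $m^{O(1/\varepsilon)}$.

Fix a step, and call a generated path $P$ *cheap* if $F_i(P)<k/(k+1)$. A cheap extension $P'$ of a nonempty cheap path $P$ is *near* $P$ if $F_i(P')-F_i(P)\le1/(k+1)$. Two distinct near extensions $P',P''$ cannot end at the same vertex. Otherwise their union would contain a listed cycle, although

$$F_i(P'\cup P'')\le F_i(P')+F_i(P'')-F_i(P)<1.$$

At most $m$ vertices lie on cycles, so $P$ has at most $m$ near extensions, including itself.

Any cheap path can be described as follows. Choose its first oriented edge, take the longest prefix that is near the current one, add the next edge, and repeat. Each repetition raises the cost by more than $1/(k+1)$, so there are at most $k-1$ of them before the final near extension. The number of nonempty cheap paths is therefore at most

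$$2m\cdot m\sum_{j=0}^{k-1}m^{2j}\le w.$$

Frontier cycles have cost $1$, and each frontier path has at most an $\eta/w$ fraction of the weight. Hence the weighted average of $F_i$ over the frontier is at least $(1-\eta)k/(k+1)\ge(1-\eta)^2$. After $N$ steps, the total weight is at most $\exp(-\eta(1-\eta)^2N)$.

Now fix a leaf for a cycle $R$, and follow the frontier node on the way to that leaf. Its edge set is always contained in $R$. By monotonicity, its final weight is at least

$$(2m)^{-m}\exp\Big(-\eta(1+\eta)\sum_iF_i(R)\Big).$$

Comparing the two bounds gives $(1+\eta)\sum_iF_i(R)\ge(1-3\eta)N$. By Lemma 1, the online factor is at most

$$\frac{(1+3\eta)(1+\eta)}{(1-\eta)(1-3\eta)}\le1+\varepsilon. \qquad ∎$$

## 6 Conclusion

For non-decreasing submodular costs, every value-oracle approximation algorithm yields an online algorithm, because its queries must reveal dense parts of any solution that could be hidden from it. As a result, offline and online approximability agree in the three regimes of Corollary 1, under arbitrary constraints.

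Two losses remain. The factor compounds each time the comparator is replaced by a smaller solution, and the overhead is superpolynomial. We have not shown that either loss is necessary to the extent in Theorem 1. In particular, we do not know whether a polynomial-time constant factor always carries over with polynomial overhead, as it does for cycles.
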